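# Network-Wide Optimisation via Convex Bandits: The $T^{3/5}$ Rate for Per-Station Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit Convex Optimisation (BCO) lets a controller tune a network from measured costs alone, but its general guarantees deteriorate polynomially with the number of parameters. We study large networks in which each of $m$ stations reports its own cost. Every cost is a bounded convex function of at most $k$ known linear functions of the action. The constraints have the same local form, and the measurement noise is bounded and independent across stations.

We prove that some strategy has expected regret per station at most $\mathrm{poly}(k,\log mT)\,T^{3/5}$ against every fixed action and every adaptive environment. We also prove that this exponent is optimal as $k$ grows: for each large fixed $k$, an adaptive environment with binary feedback forces regret $T^{3/5-O(1/k)}$ on a network of size polynomial in $T$. The strategy is obtained by minimax duality, and we make no claim about its running time.

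## I. Introduction

In Bandit Convex Optimisation, a player repeatedly picks a point in a convex set and learns only what that point cost. Since no model of the cost is needed, the framework suits wireless networks, where conditions change and are hard to infer. Cano and Neu [1] made this case for an LTE base station that shares an unlicensed channel with WiFi. They tune a single duty-cycle parameter and obtain regret of order $T^{3/4}$ in the worst case.

A deployment has many cells, and so many parameters. General BCO algorithms achieve regret of order $\sqrt T$, but their bounds are vacuous until $T$ exceeds a power of the number of parameters. Networks have two features that these algorithms do not use. The objective is a sum of per-station costs that are measured separately, and each station is affected by only a few quantities, such as the airtime of its neighbours. This raises a basic question: *how fast can a network be optimised if the learning time must be nearly independent of its size?*

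In this article we show that, against adaptive environments, the regret exponent is $3/5$. The upper bound needs no smoothness or Lipschitz condition, and any number of stations may share a parameter. The lower bound approaches the same exponent as the number of quantities affecting one station grows. In particular, the $\sqrt T$ rate that is available for each station alone cannot be had for all stations together at a polylogarithmic price.

Section II describes the problem, the strategy and the upper bound. Section III applies the bound to LTE/WiFi coexistence, and Section IV gives the lower bound. Section V concludes. The proofs are in the appendices.

## II. Bandit Convex Optimisation with Per-Station Feedback

A *network of rank $k$* consists of linear maps $A_1,\dots,A_m$ on $\mathbb R^d$, each of rank at most $k$, and a decision set $\mathcal K$. The player knows the network. We write $\mathcal K_j=A_j\mathcal K$.

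**Assumption 1.** The set $\mathcal K$ is compact and convex with nonempty interior, and $\mathcal K=\{x: A_jx\in\mathcal K_j \text{ for all } j\}$.

Any polytope is covered by adding one station with zero cost for each facet. In each round $t=1,\dots,T$:

- The environment chooses convex functions $f_{t,j}:\mathcal K_j\to[0,1]$. It may use all earlier actions and feedback.
- Simultaneously, the player chooses $x_t\in\mathcal K$.
- The player observes $o_{t,1},\dots,o_{t,m}\in[0,1]$.

**Assumption 2.** Given the past, the current costs and $x_t$, the variables $o_{t,j}$ are independent and have means $f_{t,j}(A_jx_t)$.

Exact feedback and binary feedback are both special cases. With $f_t(x)=\frac1m\sum_j f_{t,j}(A_jx)$, the *regret per station* is
$$
R_T=\sup_{y\in\mathcal K}\ \mathbb E\sum_{t=1}^T\bigl(f_t(x_t)-f_t(y)\bigr).
$$
For a cost sequence fixed in advance, this is the expected regret against the best action in hindsight.

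The earliest BCO algorithms run gradient descent on one-point gradient estimates and have regret of order $T^{3/4}$ [2], [3]. They localise easily: on a box, with Lipschitz costs and an interference graph of bounded degree, per-station estimates give this rate independently of the network size. Gradient estimates also underlie work on cooperative and network utility optimisation [4], [5].

A second line of work obtains $\sqrt T$ regret [6]–[8]. Its best bound is $\widetilde O(d^{3/2}\sqrt T)$ [9], which is informative only when $T\gg d^3$. For general convex costs and a single measurement per round, polynomial dependence on $d$ is unavoidable [10]. For linear costs on combinatorial sets, feedback on each chosen component is known to reduce the dependence on the dimension [11]. Our setting is a nonlinear counterpart of that semi-bandit model.

### A. Wide and Narrow Probes

Following [6], [12] and [13], we design a strategy for a player who has a prior on the environment and the comparator. We charge its regret to the decrease of a concave function of the posterior, and then remove the prior by the minimax theorem.

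The difficulty is that one action must explore for all stations at once. A perturbation that is large enough for one station can be costly for another without teaching the player anything about it. We therefore use two kinds of probe.

A *wide probe* averages posterior samples at all dyadic sample sizes. It explores every station at its own scale, but we have no control of its cost, so it is used rarely.

A *narrow probe* is Gaussian and is small for every station. For a law $p$ on $\mathcal K$, with $Y\sim p$, define
$$
s_\theta(p)=\int_{\mathbb R}\mathrm h\bigl(\mathbb P(\langle\theta,Y\rangle>t)\bigr)\,dt,
$$
where $\mathrm h$ is the binary entropy in nats. This measure of spread is a two-sided form of cumulative residual entropy [14]. Take each $A_j$ to map onto $\mathbb R^{k_j}$. The covariance of the narrow probe comes from the convex program
$$
\Phi(p)=\max_B\ \sum_{j=1}^m\ln\det\frac{A_jB_j+(A_jB_j)^\top}{2}
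\quad\text{subject to}\quad |B^\top\theta|\le s_\theta(p)\ \ \text{for all }\theta\in\Theta. \tag{1}
$$
Here $B=(B_1,\dots,B_m)$ with $B_j\in\mathbb R^{d\times k_j}$, the symmetrised matrices must be positive definite, $|\cdot|$ is the Euclidean norm, and $\Theta$ is the union of the row spaces of the $A_j$.

A narrow probe may be far too small to estimate the gradient of any single station. The point of (1) is that it still estimates the *sum* of these gradients accurately enough.

**Algorithm 1.** The law $p_0$, the set $\mathcal Q$ and the numbers $I,J,\lambda,\lambda',\delta$ are specified in Appendix A. In each round:

1. Let $p$ be $1-1/T$ times the posterior law of the comparator, plus $p_0/T$. Let $\mu$ be the mean of $Y\sim p$.
2. With probability $\frac12T^{-2/5}$, make a wide probe. Independently draw $q_0$ uniformly from $\mathcal Q$, copies $W_i,W_{q,i}$ of $Y-\mu$, and $\mathrm{Beta}(3,3)$ variables $U_{q,i}$. Play
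$$
X=\mu+\frac{\lambda}{q_0}\sum_{i\le q_0}W_i+\lambda'\sum_{q\in\mathcal Q}\sum_{i\le Iq}U_{q,i}\frac{W_{q,i}}{JIq}.
$$
3. Otherwise, make a narrow probe. Solve (1) and draw $X\sim\mathcal N(\mu,\delta^2BB^\top)$. Play $X$, except on a rare tail event defined in Appendix A, where the action is $\mu$.
4. Update the posterior.

### B. Analysis

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. For every network of rank $k$ satisfying Assumption 1 and every $T\ge2$, there is a strategy with*
$$
R_T\le\bigl(2k+\ln(mT)\bigr)^C\,T^{3/5}
$$
*against every adaptive environment whose feedback satisfies Assumption 2.*

We prove this in Appendix A. The exponent comes from balancing three terms. Suppose that wide probes have frequency $\gamma$ and narrow probes have relative amplitude $\kappa$. Up to factors polynomial in $k$ and $\ln(mT)$, the regret is
$$
\gamma T+\frac{\sqrt T}{\kappa}+\kappa\sqrt{\frac T\gamma}.
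$$
The first term pays for the wide probes, and the second for the noise in the pooled gradient. The third is the smoothing cost of the curvature that the wide probes fail to detect. The choices $\gamma=T^{-2/5}$ and $\kappa=T^{-1/10}$ make the three terms equal.

## III. Coexistence of Many LTE Cells and WiFi

In the single-cell model of [1], the action $x$ is the logarithm of the effective LTE off-time. Up to additive terms, the proportional-fair cost is $\ln(1+ae^{-x})$ for a WiFi station and $\ln(a+e^x)$ for the LTE cell.

Now consider $d$ cells, each with its own parameter in a bounded interval. Count each cell as a station, and let station $j$ be affected only by a known set $N_j$ of at most $k$ cells. One possible WiFi cost is $\ln(1+\sum_{i\in N_j}a_{ij}e^{-x_i})$, but no particular formula is needed. Applying Theorem 1 with coordinate projections gives the following.

**Corollary 1.** *Suppose that each station's cost is convex in $(x_i)_{i\in N_j}$, is scaled to $[0,1]$, and is measured as in Assumption 2. For every $\varepsilon\in(0,1)$, a central controller can guarantee $R_T/T\le\varepsilon$ with a horizon $T\le\varepsilon^{-5/2}\,\mathrm{poly}(k,\ln(m/\varepsilon))$.*

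The costs may change in every round. A station that leaves the network is modelled by a zero cost.

## IV. Limits on Performance

**Theorem 2.** *Fix $k\ge2002$. For every sufficiently large $T$ there is a network of rank $k$, satisfying Assumption 1 and with $m\le T^5$, on which every strategy has*
$$
R_T\ge T^{\,3/5-200/(k-2)}
$$
*against some adaptive environment with binary feedback satisfying Assumption 2.*

The proof is in Appendix B, and its constants are not optimised. The network has two main groups of stations. *Guards* charge for wide probes, but exempt one secret vertex of a simplex. *Trackers* reward the comparator at the far end of a hidden narrow valley. Weak evidence about the secret vertex could be pooled across trackers, so the environment keeps moving each valley to remove that evidence.

Hidden valleys also appear in the lower bound of Rajaraman and Han [10]. Convex costs that differ only near one hidden extreme point appear in the study of Thompson sampling in [15].

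Theorems 1 and 2 together identify the exponent.

**Corollary 2.** *Let $\gamma_k$ be the infimum of those $\gamma$ for which there is a constant $c$ such that, under Assumptions 1 and 2, the minimax regret against adaptive environments is at most $c(\ln 2mT)^cT^\gamma$ for all $T\ge2$ and all networks of rank $k$. Then $\gamma_k\le 3/5$ for every $k$, and $\gamma_k\to3/5$ as $k\to\infty$.*

## V. Final Remarks

Per-station feedback allows a network to be optimised in a time that depends only polylogarithmically on its size. For large fixed rank, this scalability has an unavoidable price in the horizon.

The lower bound uses an environment that reacts to past feedback, and stations that depend on linear aggregates of many coordinates. We have not determined the exponent for oblivious environments, for small ranks, or for the box model of Section III. An efficient strategy attaining Theorem 1 also remains to be found.

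## Appendix A. The proof of Theorem 1

Let $L=2k+\ln(mT)$. We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$, which may change from line to line. Stations of rank zero can be ignored. Since $\mathcal K$ is compact, the row spaces span $\mathbb R^d$, so $d\le mk$.

### A.1 Reduction to one round

Let $p_0$ be uniform on the vertices of a simplex of maximal volume in $\mathcal K$. Call a finitely supported law $p$ *admissible* if $p\ge p_0/T$. Put $N=2T(d+1)$, so that $\ln N\le L$.

By maximality, every point of $\mathcal K$ has barycentric coordinates in $[-1,1]$. Hence, for admissible $p$ and every scalar or vector-valued affine map $\ell$,
$$
\max_{\mathcal K}|\ell|\le\tfrac N2\,\mathbb E_p|\ell(Y)|. \tag{2}
$$

Consider one round with random costs $f_1,\dots,f_m$ and a comparator $Y$ of admissible law $p$. These may be dependent. Write $f$ for the average cost and $\bar f_j=\mathbb Ef_j$. The player's randomisation is independent of the costs and of $Y$.

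Let $\mathcal O$ be the $\sigma$-field generated by this randomisation and the feedback. Let $p^+$ be the law of $Y$ given $\mathcal O$, and let $\mu^+$ be its mean. We assume that $p^+$ is also admissible. For a concave function $V$, put
$$
\mathcal DV=V(p)-\mathbb EV(p^+)\ge0 .
$$

**Proposition 1.** *There is a concave function $V$ on the admissible laws, with $\sup V-\inf V\lesssim1$, such that the action $x$ of Algorithm 1 satisfies*
$$
\mathbb E[f(x)-f(Y)]\lesssim T^{3/5}\,\mathcal DV+T^{-2/5}.
$$
*Moreover, $x\in\frac12(\mu+\mathcal K)$.*

We first deduce Theorem 1. The player can replace each observation by an independent bit with that mean, so we may assume binary feedback.

Take a finitely supported prior on pairs consisting of an environment and a comparator. With probability $1/T$, replace the comparator by an independent draw from $p_0$. This changes the regret by at most one and makes every posterior admissible. Apply Proposition 1 conditionally in each round, selecting optimisers measurably. The terms $\mathcal DV$ telescope, so the Bayesian regret is $\lesssim T^{3/5}$.

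All actions lie in $\frac1{2T}\mu_0+(1-\frac1{2T})\mathcal K$, where $\mu_0$ is the mean of $p_0$. This is a compact subset of the interior of $\mathcal K$, so convex functions from $\mathcal K$ to $[0,1]$ are equicontinuous on it. We can therefore round the actions to a fixed finite set while changing every station's cost by at most $1/(mT^2)$.

Given a prior for the game on this finite set, let its environments round the past actions before responding, and apply the Bayesian bound to these environments. If the player also plays the rounded actions, the feedback can be coupled to agree throughout with probability at least $1-1/T$. The regret thus changes by $O(1)$.

The finite game has finitely many deterministic player strategies. By the minimax theorem, its minimax regret is the supremum of the optimal Bayesian regret over finitely supported priors. This proves Theorem 1, given Proposition 1.

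### A.2 A potential for each station

Fix a station $j$. In this subsection and the next, $X,Y,\mu$ denote their images under $A_j$. Let $n=k_j+1$ and $\hat y=(y,1)$. For an invertible $n\times n$ matrix $M$ and a vector $a$ with $|a|\le\frac12$, define
$$
\psi_{M,a}(y)=|M\hat y|+\langle a,M\hat y\rangle+4n|a|^2-\ln|\det M|,
\qquad
\Psi_j(p)=\min_{M,a}\mathbb E_p\psi_{M,a}(Y).
$$
This is a skewed version of Lewis' position for $L_1$ [16]. The minimum is attained because the support of $p$ is affinely spanning. The function $\Psi_j$ is concave, being a minimum of linear functions. By (2), replacing $M$ by $M/(3N)$ shows that any two of its values differ by at most $n\ln(3N)$.

Fix a minimiser, and put $u=M\hat Y$ and $z=u/|u|+a$. Stationarity in $M$ gives $\mathbb E[zu^\top]=\mathrm{Id}$. Taking the trace gives $\mathbb E|u|\le2n$. The unconstrained minimiser in $a$ is then feasible, so
$$
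\mathbb E[zu^\top]=\mathrm{Id},\qquad a=-\frac{\mathbb Eu}{8n},\qquad |a|\le\tfrac14,\qquad |z|\le\tfrac54 . \tag{3}
$$

Define $\|x\|_j=|M(x,0)|$, with dual norm $\|\cdot\|_{j*}$. Every affine function can be written as $\ell(y)=\langle\tau,M\hat y\rangle$, and (3) gives
$$
\tau=\mathbb E[z\,\ell(Y)]. \tag{4}
$$
For $\ell(y)=\langle\theta,y-\mu\rangle$ we have $|\tau|\ge\|\theta\|_{j*}$. Together with $\mathbb E|u-\mathbb Eu|\le4n$, this yields
$$
\mathbb E|\langle\theta,Y-\mu\rangle|\ge\tfrac45\|\theta\|_{j*},\qquad \mathbb E\|Y-\mu\|_j\le8k . \tag{5}
$$
The positive part of $\langle\theta,Y-\mu\rangle$ therefore has mean at least $\frac25\|\theta\|_{j*}$. So $\mathcal K_j$ contains the ball of radius $\frac25$ around $\mu$, and every cost $f_j$ is $5$-Lipschitz on the ball of radius $\frac15$.

**Lemma 1.** *Let the vector $b$ and the matrix $H$ be $\mathcal O$-measurable, with $\mathbb E[|b|^2+\|H\|_F^2\mid Y]\le v$. For every $\eta>0$,*
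$$
-\mathbb E\bigl[\langle b,u-\mathbb Eu\rangle+\langle H,zu^\top-\mathrm{Id}\rangle\bigr]\le\frac{\mathcal D\Psi_j}{\eta}+36n\eta v .
$$

*Proof.* By scaling we may take $\eta=1$. Call the bracketed expression $Z$, and let $\varrho^2=|b|^2+\|H\|_F^2$.

If $\varrho\le\frac14$, let $\psi'$ have parameters $((\mathrm{Id}+H)M,a+b)$. We use
$$
|u+Hu|\le|u|+\frac{\langle u,Hu\rangle}{|u|}+\frac{|Hu|^2}{2|u|},
\qquad
-\ln\det(\mathrm{Id}+H)\le-\operatorname{tr}H+\|H\|_F^2 .
$$
With (3), these give $\psi'(Y)-\psi_{M,a}(Y)\le Z+\varrho^2(|u|+4n)$.

If $\varrho>\frac14$, let $\psi'=\psi_{M,a}$, and note that $|Z|\le3\varrho(|u|+n)\le12\varrho^2(|u|+n)$.

In both cases, $\psi'(Y)-\psi_{M,a}(Y)\le Z+12\varrho^2(|u|+n)$. The parameters of $\psi'$ are $\mathcal O$-measurable, so $\mathbb E\Psi_j(p^+)\le\mathbb E\psi'(Y)$. Taking expectations proves the lemma. ∎

### A.3 Wide probes

Let $\mathcal Q$ be the set of powers of two in $[1,4N]$, and let $J=|\mathcal Q|$. Let $I$ be the least positive integer with $(960kJI)^ke^{-I/J}\le\frac14$. Set
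$$
\lambda=\frac1{8000kJ^2},\qquad \lambda'=\frac{\lambda}{640k},\qquad r=\frac{\lambda}{4000J^2}.
$$
Then $I,J,1/\lambda',1/r\lesssim1$. The coefficients in a wide probe are nonnegative and sum to less than $\frac12$, so the action is feasible as claimed in Proposition 1. The dyadic weights imitate a $1$-stable law, which measures $L_1$ size in every direction, as in [17].

We measure the curvature of the mean cost by
$$
h_j(\rho)=\max_{\|x\|_j\le\rho}\bigl[\bar f_j(\mu+x)+\bar f_j(\mu-x)-2\bar f_j(\mu)\bigr].
$$
By convexity, $h_j(cr)\le c\,h_j(r)$ for $0\le c\le1$.

**Lemma 2.** *For a wide probe, every station $j$ and every $\eta>0$,*
$$
\bar f_j(\mu)+\tfrac12h_j(r)-\mathbb Ef_j(Y)\le\frac{\mathcal D\Psi_j}{\eta}+L^C\eta .
$$

*Proof.* Use coordinates in which $\mu=0$ and $\|\cdot\|_j$ is Euclidean. Write
$$
X=\lambda S+\lambda'\sum_{q,i}U_{q,i}v_{q,i},\qquad S=\frac1{q_0}\sum_{i\le q_0}W_i,\qquad v_{q,i}=\frac{W_{q,i}}{JIq}.
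$$
We call $q_0$ and the $W$'s the *seed*. The seed takes finitely many values.

*Step 1: the probe reaches out in every direction.* Fix a unit vector $\theta$. Let $w=\langle\theta,Y\rangle$ and $e=\mathbb E|w|$, so that $e\ge\frac45$ by (5). By (2), $w\le Ne$. Splitting the tail integral dyadically gives
$$
\frac e2=\mathbb Ew_+\le\frac e4+\sum_{q\in\mathcal Q}\frac{qe}4\,\mathbb P\Bigl(w\ge\frac{qe}4\Bigr).
$$
Hence some $q\in\mathcal Q$ satisfies
$$
\mathbb P(w\ge qe/4)\ge\frac1{Jq}. \tag{6}
$$

Suppose that $q_0=\max(1,q/32)$, and put $w_i=\langle\theta,W_i\rangle$. For $i\le q_0$, consider the event that $w_i\ge qe/4$ and $\sum_{l\ne i}|w_l|\le qe/8$. These events are disjoint. By Markov's inequality, each has probability at least $3/(4Jq)$. On each of them, $\langle\theta,S\rangle\ge\frac1{10}$.

This value of $q_0$ has probability $1/J$, so $\mathbb P(\langle\theta,S\rangle\ge\frac1{10})\ge3/(128J^2)$. Since $\mathbb E|S|\le8k$, another use of Markov's inequality gives
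$$
\mathbb P\bigl(\langle\theta,S\rangle\ge\tfrac1{10},\ |S|\le800kJ^2\bigr)\ge\frac1{100J^2}. \tag{7}
$$

*Step 2: the probe is smooth in every direction.* With probability at least $\frac34$, we have $\sum|v_{q,i}|\le32k$. By (6), for each unit $\theta$ there is a vector with $\langle\theta,v_{q,i}\rangle\ge1/(5JI)$, except with probability $e^{-I/J}$. Take a union bound over a net of the sphere with mesh $1/(320kJI)$. With probability at least $\frac12$,
$$
\sum|v_{q,i}|\le32k\qquad\text{and}\qquad\sum v_{q,i}v_{q,i}^\top\succeq(10JI)^{-2}\,\mathrm{Id}. \tag{8}
$$
Let $G$ be the event that (8) holds and $|S|\le800kJ^2$. On $G$ we have $|X|\le\frac15$.

On $G$, the $l$-th basis vector is a combination of the vectors $\lambda'v_{q,i}$ whose coefficients have Euclidean norm at most $10JI/\lambda'$. The $\mathrm{Beta}(3,3)$ density vanishes at its endpoints and has Fisher information $40$. Integrating by parts in the $U_{q,i}$ gives a function $\zeta_l$ of the randomisation such that, for every Lipschitz $F$,
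$$
\mathbb E[\partial_lF(X)\mid\text{seed}]=\mathbb E[F(X)\zeta_l\mid\text{seed}],\qquad \mathbb E[\zeta_l^2\mid\text{seed}]\lesssim1 . \tag{9}
$$

*Step 3: reweighting the seed.* The event (8) is independent of $S$. So (7) gives $\mathbb E[1_G\langle\theta,\mathbb E[X\mid\text{seed}]\rangle_+]\ge r$ for every unit $\theta$. This quantity is the support function of the compact convex set
$$
\{\mathbb E[\varphi X]:\ \varphi\text{ a function of the seed},\ 0\le\varphi\le1_G\},
$$
which therefore contains the ball of radius $r$.

Let $x$ attain $h_j(r)$, with $|x|=r$, and choose $\varphi_\pm$ with $\mathbb E[\varphi_\pm X]=\pm x$. Then $5r\le\mathbb E\varphi_\pm\le1$. Jensen's inequality, with the missing mass placed at zero, gives
$$
\mathbb E\bigl[\varphi_\pm(\bar f_j(X)-\bar f_j(0))\bigr]\ge\bar f_j(\pm x)-\bar f_j(0).
$$
Normalise $\varphi_++\varphi_-$ to have mean one, and call the result $\varphi$. Then
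$$
\varphi\lesssim1,\qquad\mathbb E[\varphi X]=0,\qquad\mathbb E[\varphi\bar f_j(X)]\ge\bar f_j(0)+\tfrac12h_j(r). \tag{10}
$$

*Step 4: averaging tangent planes.* Given a seed in $G$, the vector $X$ has a density. So $f_j$ almost surely has a tangent plane at $X$, which we write as $y\mapsto\langle\tau_X,M\hat y\rangle$. Let $\omega=M(X,0)$, and define
$$
b_f=\mathbb E[\varphi\,\tau_X\mid f_j],\qquad H_f=\mathbb E[\varphi\,\omega\tau_X^\top\mid f_j].
$$
Given $Y$ and $f_j$, the weight $\varphi(1+\langle z,\omega\rangle)$ is nonnegative and has mean one. Averaging the tangent inequality with this weight gives
$$
f_j(Y)\ge\langle b_f,u\rangle+\langle H_f,zu^\top\rangle .
$$
Since $\mathbb Eu+\omega=M\hat X$, we also have $\langle b_f,\mathbb Eu\rangle+\operatorname{tr}H_f=\mathbb E[\varphi f_j(X)\mid f_j]$. Therefore
$$
\mathbb E[\varphi\bar f_j(X)]-\mathbb Ef_j(Y)\le-\mathbb E\bigl[\langle b_f,u-\mathbb Eu\rangle+\langle H_f,zu^\top-\mathrm{Id}\rangle\bigr]. \tag{11}
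$$

By (4) and (5), each entry of $\tau_X$ and of $\omega\tau_X^\top$ has the form $(\pi_0f_j+\sum_l\pi_l\partial_lf_j)(X)$. Here the $\pi$'s are polynomials of degree at most two, with coefficients of size $\lesssim1$ that do not depend on $f_j$. By (9), the variable
$$
\varphi\,o_j\Bigl(\pi_0+\sum_l(\pi_l\zeta_l-\partial_l\pi_l)\Bigr)(X)
$$
is an $\mathcal O$-measurable estimate of the corresponding entry of $b_f$ or $H_f$. Given $Y$ and the costs, it is unbiased and has second moment $\lesssim1$. Substitute these estimates in (11), and apply Lemma 1 and (10). ∎

### A.4 The network potential

We return to $\mathbb R^d$. Let $e_\theta=\mathbb E|\langle\theta,Y-\mu\rangle|$, and let $\operatorname{wid}\theta$ be the length of the interval $\langle\theta,\mathcal K\rangle$. By (2), $\operatorname{wid}\theta\le Ne_\theta$.

For $F\in[0,1]$ we have
$$
2F(1-F)\le\mathrm h(F)\le(1+\ln N)\min(F,1-F)+1/N .
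$$
If $F(t)$ is the tail function of $\langle\theta,Y\rangle$, then $\int2F(1-F)\ge e_\theta$ and $\int\min(F,1-F)\le e_\theta$. Hence
$$
\frac{\operatorname{wid}\theta}{N}\le e_\theta\le s_\theta\le\min\{\operatorname{wid}\theta,\ (2+\ln N)e_\theta\}. \tag{12}
$$

Each $s_\theta$ is concave in $p$. Moreover, for every random variable $\chi\in[-1,1]$, observable or not,
$$
\mathbb E[\chi\langle\theta,\mu-\mu^+\rangle]\le\mathcal Ds_\theta+s_\theta\,\mathbb E\chi^2 . \tag{13}
$$
To see this, let $F^+$ be the tail function under $p^+$. The variational formula for relative entropy gives, pointwise,
$$
\chi(F-F^+)\le\mathrm{kl}(F^+,F)+\chi^2F(1-F).
$$
Integrate over $t$, and use $\mathbb E\,\mathrm{kl}(F^+,F)=\mathrm h(F)-\mathbb E\,\mathrm h(F^+)$.

The constraints in (1) are jointly convex in $(B,p)$, so $\Phi$ is concave. By (12) and scaling of $B$, any two values of $\Phi$ differ by at most $mk\ln N$. We take
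$$
V=\frac1m\Bigl(\Phi+\sum_j\Psi_j\Bigr).
$$

By homogeneity, the constraints in (1) may be indexed by the compact set of unit vectors in $\Theta$. They are continuous in $\theta$ and strictly feasible. For such a program, John's multiplier rule [18] provides Lagrange multipliers $w_\theta>0$ supported on finitely many active constraints. Let $C_j$ be the symmetric part of $A_jB_j$ at the optimum. Stationarity reads
$$
PB_j=A_j^\top C_j^{-1},\qquad\text{where }P=\sum_\theta\frac{w_\theta}{s_\theta}\theta\theta^\top .
$$
The range of $P$ contains every row space, so $P$ is invertible. Change coordinates so that $P=\mathrm{Id}$.

The matrix $G_j=A_jA_j^\top$ now solves $G_jC_j^{-1}+C_j^{-1}G_j=2C_j$. This Lyapunov equation has the unique solution $G_j=C_j^2$. Thus $B_jB_j^\top$ is the orthogonal projection $\Pi_j$ onto the row space of $A_j$, and
$$
\Sigma:=BB^\top=\sum_j\Pi_j,\qquad\sum_\theta w_\theta s_\theta=\operatorname{tr}\Sigma\le mk . \tag{14}
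$$
The optimum maximises the Lagrangian, so $\Phi(p')\le\Phi(p)+\sum_\theta w_\theta(s_\theta(p')-s_\theta(p))$ for every admissible $p'$. It follows that
$$
\sum_\theta w_\theta\,\mathcal Ds_\theta\le\mathcal D\Phi . \tag{15}
$$

### A.5 Pooling the gradient estimates

Write the narrow probe as $X=\mu+\delta\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. For brevity, we apply $\|\cdot\|_j$ and $f_j$ to vectors in $\mathbb R^d$ through $A_j$. Let $L_1=8k(2+\ln N)$. By (1), (5) and (12), every $\theta$ in the row space of $A_j$ satisfies
$$
|\Sigma^{1/2}\theta|\le L_1\|\theta\|_{j*}.
$$
Set
$$
\kappa=T^{-1/10},\qquad\delta=\frac{\kappa r}{2L_1\bigl(\sqrt k+\sqrt{2\ln(mN^2T^2)}\bigr)} .
$$
Let $\mathcal E$ be the event that $\|X-\mu\|_j\le\kappa r/2$ for all $j$. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le(NT)^{-2}$. The action $X^\circ$ is $X$ on $\mathcal E$ and $\mu$ otherwise. By Assumption 1, it lies in $\frac12(\mu+\mathcal K)$.

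Let $\tilde f_j$ be $f_j$ composed with the projection onto the $\|\cdot\|_j$-ball of radius $\frac15$ around $\mu$. It takes values in $[0,1]$ and is $5$-Lipschitz. Its gradient $g_j$ at $X$ satisfies
$$
\Pi_jg_j=g_j,\qquad\|g_j\|_{j*}\le5,\qquad\delta|\Sigma^{1/2}g_j|\le1 . \tag{16}
$$
For the analysis only, put $o_j=\tilde f_j(X)$ on $\mathcal E^c$. Define
$$
g=\sum_jg_j,\qquad\hat g=\frac1\delta\sum_jo_j\,\Pi_j\Sigma^{-1/2}\xi .
$$

**Lemma 3.** *Given $Y$ and the costs, $\hat g-g$ has mean zero, and*
$$
\mathbb E\exp\bigl(\tfrac\delta2|\langle\hat g-g,v\rangle|\bigr)\le4\qquad\text{whenever }|\Sigma^{1/2}v|\le\tfrac12 .
$$

*Proof.* Let $c_j=\Sigma^{-1/2}\Pi_jv$ and $\nu_j=|\Pi_jv|$. By (14), $\sum\nu_j^2\le\frac14$. Since $\Pi_j\preceq\Sigma$, we also have $|c_j|\le\nu_j$. Indices with $\nu_j=0$ can be discarded.

Put $U(\xi)=\sum_j\tilde f_j(X)c_j$. Then $\delta\langle\hat g-g,v\rangle=Z_1+Z_2$, where
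$$
Z_1=\langle U,\xi\rangle-\operatorname{tr}DU,\qquad Z_2=\sum_j\bigl(o_j-\tilde f_j(X)\bigr)\langle c_j,\xi\rangle .
$$
The first variable is centred by Gaussian integration by parts, and the second by Assumption 2. Hoeffding's lemma, applied given $\xi$, yields
$$
\mathbb Ee^{\pm Z_2}\le\mathbb E\exp\Bigl(\tfrac18\sum_j\langle c_j,\xi\rangle^2\Bigr)\le2 .
$$

For $Z_1$ we use a Gaussian change of variables, in the spirit of [19]. First, $|U|\le\frac12$, because $0\preceq\sum_j\tilde f_j\Pi_j\preceq\Sigma$.

Next, $DU=\delta\sum_jc_jg_j^\top\Sigma^{1/2}$ has the same nonzero eigenvalues as the matrix $(\delta\langle g_j,\Pi_lv\rangle)_{j,l}$. That matrix is similar to
$$
Q_{jl}=\delta\,\frac{\nu_j}{\nu_l}\,\langle g_j,\Pi_lv\rangle .
$$
By (14) and (16),
$$
\|Q\|_F^2\le\sum_j\nu_j^2\,\delta^2\sum_l|\Pi_lg_j|^2\le\tfrac14 .
$$
The power series for the logarithm now gives $\det(\mathrm{Id}-DU)\ge\exp(-\operatorname{tr}DU-\frac14)$.

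Finally, the map $\xi\mapsto\xi-U(\xi)$ is injective. Suppose that $\xi$ and $\xi'$ have the same image, and let $\Delta_j=\tilde f_j(X)-\tilde f_j(X')$. Then $X-X'=\delta\sum_l\Delta_l\Pi_lv$. By the Lipschitz bound, $\Delta_j=\langle g_j',X-X'\rangle$ for some $g_j'$ satisfying (16). So the vector $(\nu_j\Delta_j)_j$ is fixed by a matrix of the form $Q$, whose norm is at most $\frac12$. The vector is therefore zero, and $\xi=\xi'$.

The change-of-variables formula for injective Lipschitz maps gives
$$
1\ge\mathbb E\bigl[e^{\langle U,\xi\rangle-|U|^2/2}\det(\mathrm{Id}-DU)\bigr]\ge e^{-3/8}\,\mathbb Ee^{Z_1}.
$$
The same holds for $-v$. Thus $\mathbb Ee^{|Z_1|}$ and $\mathbb Ee^{|Z_2|}$ are at most $4$, and Cauchy–Schwarz completes the proof. ∎

### A.6 The proof of Proposition 1

Let $\rho=\mathbb E[f(X^\circ)-f(Y)]$ and $\bar h=\frac1m\sum_jh_j(r)$. Write $\mathcal D_{\rm n}$ and $\mathcal D_{\rm w}$ for the decreases under a narrow and a wide probe. By convexity,
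$$
m\rho\le m\,\mathbb P(\mathcal E^c)+\mathbb E[1_{\mathcal E}\langle g,X-\mu\rangle]+\mathbb E[1_{\mathcal E}\langle g,\mu-Y\rangle]. \tag{17}
$$

On $\mathcal E$ we have $\langle g_j,X-\mu\rangle\le f_j(2X-\mu)-f_j(X)$. The event $\mathcal E$ is symmetric under $\xi\mapsto-\xi$, so $\mathbb E[1_{\mathcal E}(\bar f_j(X)-\bar f_j(\mu))]\ge0$. The middle term of (17) is therefore at most $\frac12\sum_jh_j(\kappa r)\le\frac12m\kappa\bar h$.

The vector $1_{\mathcal E}\hat g$ is $\mathcal O$-measurable, and $\hat g-g$ is centred given $Y$. So the last term of (17) equals
$$
\mathbb E[1_{\mathcal E}\langle g,\mu-\mu^+\rangle]+\mathbb E[1_{\mathcal E}\langle\hat g-g,\mu-\mu^+\rangle]+\mathbb E[1_{\mathcal E^c}\langle\hat g-g,\mu-Y\rangle]. \tag{18}
$$

The first term of (18) is $\sum_j\mathbb E\langle\mathbb E[1_{\mathcal E}g_j\mid\mathcal O],\mu-Y\rangle$. Apply Lemma 1 to each summand, with $H=0$, $|b|\le5$ and $\eta=T^{-1/2}$. This term is thus $\lesssim\sqrt T\sum_j\mathcal D_{\rm n}\Psi_j+m/\sqrt T$.

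For the other two terms, use $P=\mathrm{Id}$ to write
$$
\hat g-g=\sum_\theta w_\theta\chi_\theta\,\theta,\qquad\chi_\theta=\frac{\langle\hat g-g,\theta\rangle}{s_\theta}.
$$
Lemma 3 gives $\mathbb E\exp(\delta|\chi_\theta|/4)\le4$. Hence $\mathbb E\chi_\theta^2=O(\delta^{-2})$, and $|\chi_\theta|$ exceeds $K=8\ln(2NT)/\delta$ with probability at most $(NT)^{-2}$.

By Cauchy–Schwarz and $\operatorname{wid}\theta\le Ns_\theta$, this event and $\mathcal E^c$ contribute $O(w_\theta s_\theta/(\delta T))$ for each $\theta$. On the remaining event, apply (13) to $\chi_\theta/(K\sqrt T)$. The contribution there is at most $Kw_\theta(\sqrt T\,\mathcal D_{\rm n}s_\theta+s_\theta/\sqrt T)$.

Sum over $\theta$ using (14) and (15), and note that $1/\delta\lesssim1/\kappa$. We obtain
$$
\rho\le\frac\kappa2\,\bar h+\frac{L^C}{\kappa}\Bigl(\sqrt T\,\mathcal D_{\rm n}V+\frac1{\sqrt T}\Bigr). \tag{19}
$$

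By symmetry again, $\mathbb Ef(X^\circ)\le\mathbb Ef(\mu)+\bar h/4$. Averaging Lemma 2 over the stations, with $\eta=T^{-3/10}$, gives
$$
\rho+\frac{\bar h}4\le T^{3/10}\,\mathcal D_{\rm w}V+L^CT^{-3/10}. \tag{20}
$$
Add $2\kappa$ times (20) to (19). The curvature terms cancel, leaving
$$
\rho\lesssim T^{3/5}\,\mathcal D_{\rm n}V+T^{1/5}\,\mathcal D_{\rm w}V+T^{-2/5}.
$$

Let $\gamma=\frac12T^{-2/5}$. Algorithm 1 has one-round regret at most $\gamma+\max(\rho,0)$, and its decrease is $\mathcal DV=(1-\gamma)\mathcal D_{\rm n}V+\gamma\mathcal D_{\rm w}V$. This proves Proposition 1, and with it Theorem 1. ∎

## Appendix B. The proof of Theorem 2

Let $D=k-2\ge2000$ and $\tau=T^{-20/D}$. Then $\tau^D=T^{-20}$ and $\tau\ge T^{-1/100}$. In this appendix, implied constants may depend on $D$, and $T$ is sufficiently large. Symbols local to Appendix A are reused.

We construct a random environment and a random comparator, the latter drawn before play. We bound the average regret of every deterministic player from below. Averaging over the player's randomness and then fixing the comparator gives the theorem.

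Let $n$ be the power of two in $[T^4,2T^4)$. An action consists of
$$
x\in\mathbb R_+^n\ \text{ with }\ \sum_vx_v\le1,\qquad(u_j,y_j)\in[-1,1]\times[-1,1]^D\quad(j=1,\dots,n).
$$
The simplex constraints are represented by $n+1$ stations with zero cost.

Let $a_1,\dots,a_n$ be the rows of a Hadamard matrix, and put $z_j=\langle a_j,x\rangle$. Then $|z_j|\le1$ and $\sum_jz_j^2=n|x|^2$. Tracker $j$ will depend on $(z_j,u_j,y_j)$, so it has rank $k$ and carries the constraints on $(u_j,y_j)$.

The comparator's simplex coordinate is the vertex indexed by a uniformly random $v^*\in[n]$.

### B.1 Guards

Choose unit vectors $b_v\in\mathbb R^D$, for $v\in[n]$, with pairwise inner products at most $1-\tau$. A volume argument provides $\Omega(\tau^{-(D-1)/2})\ge n$ such vectors. For $I\subseteq[n]$, let
$$
G_I(x)=\max_{v\in I}\Bigl(\sum_{v'\in I}x_{v'}\bigl(\langle b_v,b_{v'}\rangle-1+\tau\bigr)\Bigr)_+ .
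$$
Define $G_I^*$ in the same way, but omit $v^*$ from the maximum. An empty maximum is zero.

Both functions are convex, take values in $[0,1]$, and depend on $D+1$ linear functions of $x$. The function $G_I^*$ vanishes at the comparator. For given $x$ and $I$, at most one value of $v^*$ makes $G_I^*(x)\ne G_I(x)$.

Let $T'$ be the power of two in $[T,2T)$. For each power of two $q\le\sqrt T$, choose $T'$ partitions of $[n]$ into $q$ buckets, such that each pair of indices shares a bucket in at most a $2/q$ fraction of them. Random partitions have this property by a Chernoff bound.

For each bucket $I$, create $n/(qT')$ stations with cost $G_I^*$. This makes $n$ guards for each $q$. The whole network has $m=O(n\ln T)\le T^5$ stations, and there are $O(T^{3/2})$ distinct buckets.

We have
$$
G_I(x)\ge\sum_{v\in I}\Bigl(\tau x_v-2\sum_{v'\in I\setminus\{v\}}x_{v'}\Bigr)_+ ,
$$
since at most one summand is positive. By Jensen's inequality, the values $G_I(x)$ of the guards at level $q$ sum to at least $\frac nq\sum_v(\tau x_v-4/q)_+$.

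If $\tau x_v\ge16/\sqrt T$, there is a level with $8/q\le\tau x_v<16/q$, and $v$ contributes at least $n\tau^2x_v^2/32$ there. The other indices satisfy $\sum\tau^2x_v^2/32\le1/\sqrt T$. Hence
$$
\sum_{\text{guards}}G_I(x)\ge\frac{\tau^2}{32}\sum_jz_j^2-\frac n{\sqrt T}. \tag{21}
$$

### B.2 The cost of a tracker

We omit the index $j$. Set
$$
\sigma=T^{-1/10},\qquad\epsilon=T^{-2/5}/\tau,\qquad h=T^{-3/10}/\tau^3 .
$$
Let $\operatorname{clip}$ be the projection onto $[-\sigma,\sigma]$, and define
$$
\Gamma_g(r)=g\operatorname{clip}(r)+\epsilon(|r|-\sigma)_+ .
$$
For $|g|\le\epsilon$, this function is convex and satisfies $0\le\Gamma_g(r)-gr\le2\epsilon|r|$.

Fix a smooth convex function $\Lambda$ with $\Lambda(t)=0$ for $t\le-1$ and $\Lambda(t)=t$ for $t\ge1$. The smoothed maximum $\operatorname{smax}(a,b)=a+\epsilon\Lambda((b-a)/\epsilon)$ is convex and nondecreasing in both arguments.

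For $|g|\le\epsilon$, $|c|\le1$, $|\delta|\le1$ and $\phi\in[-1,1]^D$, put
$$
w=(u-c-\delta z,\ y-\phi z),\qquad
\ell_{g,c,\delta,\phi}=\operatorname{smax}\bigl(g(u-c),\ \Gamma_g(u-c)+h|w|-4\epsilon\bigr).
$$
This is a convex function of $(z,u,y)$, and it is uniformly $o(1)$. It has two further properties. First,
$$
\ell=g(u-c)\qquad\text{if }|u-c|\le1\text{ and }h|w|\le\epsilon . \tag{22}
$$
Second, call an action *clear* if $|y-\phi z|\ge\tau|z|$. For a clear action,
$$
\ell=\Gamma_g(u-c)+F(w),\qquad\text{where }F(w)=\epsilon\Lambda(h|w|/\epsilon-4). \tag{23}
$$
This is immediate if $|u-c|\le\sigma$. Otherwise, distinguishing the cases $|z|\le\sigma/2$ and $|z|>\sigma/2$ shows that $h|w|\ge h\tau\sigma/2\ge5\epsilon$. Both sides of (23) then equal $\Gamma_g(u-c)+h|w|-4\epsilon$.

The function $F$ is nonnegative and $h$-Lipschitz. For each fixed $l\ge1$, its derivatives of order $l$ are $O(h|w|^{1-l})$.

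### B.3 The dynamics of a tracker

Let $\beta=T^{-1/2}$, $\alpha=\sqrt{1-\beta^2}$ and $\rho_t=\tau^2\alpha^{t-1}$. Write $\gamma$ for the standard Gaussian law, $H_l$ for its orthonormal Hermite polynomials, and $[\zeta]$ for the projection of $\zeta$ onto $[-\ln T,\ln T]$.

Let $s\in\{-1,1\}$ be the entry of $a_j$ indexed by $v^*$. Independently for each tracker, draw $Z_1\sim\gamma$ and draw $\phi$ uniformly from $[-1,1]^D$. The comparator has
$$
z^*=s,\qquad u^*=s\rho_1[Z_1],\qquad y^*=s\phi .
$$

The tracker keeps a hidden variable $Z_t$, a centre $c_t$, and a polynomial
$$
q_t=1+\sum_{l=1}^Dq_{t,l}H_l .
$$
Initially $c_1=0$ and $q_1=1$. The measure $q_t\gamma$ will approximate the conditional law of $Z_t$, for either value of $s$.

Call $q_t$ *regular* if $|q_{t,l}|\le\tau^l$ for all $l$. Put $\tilde q_t=1+\sum_l\alpha^{-l}q_{t,l}H_l$. If $q_t$ is regular, then on $[-\ln T,\ln T]$ both polynomials equal $1+o(1)$ and have derivative $O(\tau)$.

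The tracker is *active* in round $t$ if $h^2\sum_{t'<t}z_{t'}^2\le\tau$. After that it retires, and its cost is the constant $\frac12$. Since $h^2\le\tau$,
$$
h^2\sum_{t\text{ active}}z_t^2\le2\tau . \tag{24}
$$
An active round has three steps.

**Moving the valley.** Draw $\xi_t$ with density proportional to
$$
\exp\Bigl(-\frac{(\xi-s\beta Z_t)^2}{2\alpha^2}\Bigr)\,\tilde q_t\Bigl(\Bigl[\frac{Z_t-s\beta\xi}{\alpha}\Bigr]\Bigr),
$$
and set
$$
Z_{t+1}=\frac{Z_t-s\beta\xi_t}{\alpha},\qquad c_{t+1}=c_t+\rho_t\beta\xi_t,\qquad\delta_t=\rho_{t+1}[Z_{t+1}] .
$$
The quantity $c_t+s\rho_tZ_t$ is unchanged by this step.

Let $\mathbb E_\xi$ denote expectation over this draw alone. The tracker's cost function in round $t$ is
$$
\frac12+\mathbb E_\xi\,\ell_{g_t,c_t,\delta_t,\phi},\qquad\text{where }g_t=-\frac{\mathbb E_\xi\operatorname{sgn}\xi_t}{8\sigma}. \tag{25}
$$
The second factor in the density is close to one and is $O(\beta\tau)$-Lipschitz in $\xi$. So, when $q_t$ is regular and $|Z_t|\le\ln T$,
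$$
\mathbb E_\xi\operatorname{sgn}\xi_t=\sqrt{2/\pi}\,s\beta Z_t+O(\beta\tau). \tag{26}
$$
In particular, $|g_t|\le\epsilon$. If also $|c_t|\le1$, then (25) is a valid cost.

**Generating feedback.** For a clear action, let $w$ be computed with $c_t$ and $\delta_t$. Draw two conditionally independent bits $o'$ and $o''$, with respective means
$$
\frac12+2F(w)\qquad\text{and}\qquad\frac12+2\Gamma_{-\operatorname{sgn}(\xi_t)/(8\sigma)}(u-c_t).
$$
Return one of them, chosen by a fair coin. Since $\Gamma_g$ is affine in $g$, (23) shows that the feedback has mean (25).

The auxiliary variables can equivalently be drawn after the feedback, from their conditional law. The construction therefore fits the protocol and Assumption 2.

**Updating the polynomial.** Let $P_t$ be the Taylor polynomial of degree $D$, at zero, of
$$
\zeta\mapsto\tfrac12+2F(u-c_t-\rho_{t+1}\zeta z,\ y-\phi z).
$$
For a clear action, $|w|\ge\tau|z|$ along this whole line. So the coefficient of $\zeta^l$ is $O(h|z|\tau^l)$ for $l\ge1$, and the remainder is $O(T^{-20})$ on $[-\ln T,\ln T]$.

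Put $\bar P_t=\int P_t\tilde q_t\,d\gamma$, which equals $\frac12+o(1)$. With $\Pi_D$ denoting truncation to Hermite degree at most $D$, set
$$
q_{t+1}=\tilde q_t+\frac{o'-\bar P_t}{\bar P_t(1-\bar P_t)}\,\Pi_D\bigl((P_t-\bar P_t)\tilde q_t\bigr). \tag{27}
$$
Without the truncation, this is Bayes' rule for a bit with mean $P_t(\zeta)$.

The product $H_iH_{i'}$ has degree $i+i'$. Hence, for regular $q_t$,
$$
\text{the $l$-th Hermite coefficient of }(P_t-\bar P_t)\tilde q_t\text{ is }O(h|z|\tau^l). \tag{28}
$$
In particular, the truncation error in $L_1(\gamma)$ is $O(T^{-20})$.

**Exceptional events.** We say that the game *breaks* if an active tracker begins a round with $q_t$ irregular, $|c_t|>1$ or $|Z_t|>\ln T$. The environment then uses zero costs from that round on.

The game also breaks if the action is not clear for some active tracker, or if $G_I^*(x)\ne G_I(x)$ for some bucket. In these cases the feedback is drawn from the costs already chosen, and all later costs are zero.

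### B.4 The secret vertex stays hidden

Consider the following *null game*, which has no variables $Z_t$.

- The guards use $G_I$.
- Each $\xi_t$ is an independent standard Gaussian.
- The bit $o'$ has mean $\bar P_t$.
- The rules for $o''$, $c_t$, $q_t$, feedback and retirement are unchanged.

A tracker that would break the game retires at once, and play continues. The null game is independent of $v^*$. We write $\mathbb P_0$ for its law.

**Lemma 4.** *In the null game, the probability of a breaking event is $O(T^{-3/2})$.*

*Proof.* In each round, each bucket can be affected by at most one value of $v^*$. So the guards contribute $O(T\cdot T^{3/2}/n)=O(T^{-3/2})$.

The centre $c_t$ is a Gaussian walk with total variance at most $\tau^4$. By (27), $\alpha^{l(t-1)}q_{t,l}$ is a martingale until the tracker retires. By (24) and (28), the bounds on its increments have squares summing to $O(\tau^{2l+1})$. Also $\alpha^{-lT}=O(1)$. The maximal Gaussian and Azuma inequalities show that $|c_t|>1$ or irregularity occurs with probability $\exp(-\Omega(1/\tau))$.

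It remains to consider clearness. Fix a tracker, and define a reference game in which its bit $o'$ has mean $\frac12+2F(u-c_t,y)$. In that game, let it retire only through the budget rule or when $|c_t|>1$.

The actions in the reference game are independent of this tracker's $\phi$. An action that is not clear confines $\phi$ to a cube of side $2\tau$. Such an action therefore occurs with probability at most $T\tau^D$.

Until the tracker retires or meets a breaking event, the means of $o'$ in the two games differ by $O(h|z_t|)$, and both are close to $\frac12$. By (24), the stopped likelihood ratio has second moment $\exp(O(\tau))$. By Cauchy–Schwarz, the null probability that this tracker breaks the game through an unclear action is $O(\sqrt{T\tau^D})=O(T^{-9})$. A union bound over the $n$ trackers finishes the proof. ∎

Let $\mathcal H_t$ consist of $v^*$, all the vectors $\phi$, and the actions, bits and variables $\xi$ from before round $t$. Define a law $\nu_t$ as follows. Draw $\mathcal H_t$ from the null game. Then, independently for each active tracker, draw $Z_t$ from the law proportional to $q_t([\zeta])\,\gamma(d\zeta)$.

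**Lemma 5.** *Restricted to unbroken games, the true joint law of $\mathcal H_t$ and the active variables $Z_t$ differs from $\nu_t$ by $O(T^{-15})$ in total variation, for every $t\le T+1$.*

*Proof.* The laws agree at $t=1$. We show that one round of the true game, started from $\nu_t$, produces $\nu_{t+1}$ up to an error $O(nT^{-20})$. Markov kernels, including those that discard broken games, contract total variation. Summing the errors then proves the lemma.

Condition on $\mathcal H_t$, which determines the action, and consider one tracker. Gaussian tails beyond $\ln T$ are smaller than every power of $T$, even when weighted by the polynomials above. Up to such errors, we may ignore the projection $[\cdot]$, the normalising constants and the events $|Z_t|>\ln T$.

Suppose that $Z'\sim\tilde q_t\gamma$ and $\xi\sim\gamma$ are independent. By Mehler's formula, $Z=\alpha Z'+s\beta\xi$ has law $q_t\gamma$, because the $l$-th Hermite coefficient is multiplied by $\alpha^l$. The density used to move the valley is the conditional density of $\xi$ given $Z$ in this construction. After the move, $(\xi_t,Z_{t+1})$ therefore has law $\gamma\otimes\tilde q_t\gamma$, whatever the value of $s$.

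Next, $o'$ has conditional mean $P_t(Z_{t+1})+O(T^{-20})$. By Bayes' rule and (28), up to an error $O(T^{-20})$, it has mean $\bar P_t$ and leaves $Z_{t+1}$ with law $q_{t+1}\gamma$.

The bit $o''$ follows the same rule in both games and does not involve $Z_{t+1}$. The guards also agree while the game is unbroken. Summing over the trackers gives the claimed one-round error. ∎

### B.5 The regret

By Lemmas 4 and 5, the true game breaks with probability $O(T^{-3/2})$. We can therefore compute the expected total costs under the laws $\nu_t$, with an overall error of $O(m)$.

The player's expected cost equals its expected feedback. At an active tracker in the null game, $o''$ has mean at least $\frac12$, because $\xi_t$ is symmetric and independent of the action. Also $\bar P_t\ge\frac12-O(T^{-20})$, because $F\ge0$. So the player pays at least $\frac12-O(T^{-20})$ at each tracker in each round. It also pays the guard cost (21).

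The comparator pays nothing at the guards and $\frac12$ at each retired tracker. At an active tracker it has $u^*-c_t=s\rho_tZ_t$, and hence
$$
|w|=\rho_t\bigl|Z_t-\alpha[Z_{t+1}]\bigr|=O\bigl(\tau^2\beta(1+|\xi_t|)\bigr).
$$
Since $\epsilon/h=\tau^2T^{-1/10}$, identity (22) applies except with superpolynomially small probability. By (26), the comparator's cost is
$$
\frac12-\frac{\rho_t\beta}{8\sigma}\Bigl(\sqrt{2/\pi}\,Z_t^2+o(1)\Bigr).
$$
Under $\nu_t$ we have $\mathbb E[Z_t^2\mid\mathcal H_t]=1+o(1)$. Also $\rho_t\ge0.6\,\tau^2$. The comparator's conditional expected cost at an active tracker is thus at most $\frac12-\tau^2T^{-2/5}/20$.

Let $N_j$ be the number of rounds in which tracker $j$ is active. The expected regret, summed over all stations, is at least
$$
\sum_{j=1}^n\mathbb E_0\Bigl[\frac{\tau^2}{32}\sum_tz_{j,t}^2+\frac{\tau^2T^{-2/5}}{20}\,N_j\Bigr]-n\sqrt T-O(m).
$$
In an unbroken game, every tracker satisfies either $N_j=T$ or $\sum_tz_{j,t}^2>\tau/h^2=\tau^7T^{3/5}$. In both cases its bracket is at least $\tau^9T^{3/5}/32$.

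Now $\tau^9T^{3/5}\ge T^{0.51}$ and $m=O(n\ln T)$. The regret per station is therefore $\Omega(\tau^9T^{3/5}/\ln T)$. For large $T$, this exceeds
$$
\tau^{10}\,T^{3/5}=T^{\,3/5-200/(k-2)} .
$$
This proves Theorem 2. ∎
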